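# AN ELEMENTARY PROOF OF STRONG EFFICIENCY FOR THE BLANCHET–LIU SAMPLER FOR HEAVY-TAILED SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a random walk $S_n$ whose increments have mean zero, unit variance and a continuously differentiable density $f$, with $-f'$ regularly varying of index $-(\alpha+2)$ for some $\alpha>2$. Blanchet and Liu (2006) constructed a state-dependent importance sampling estimator of $P(S_n>b)$ and showed that it is strongly efficient over $b\ge cn^{1/2+\varepsilon}$, for fixed $c,\varepsilon>0$. Their proof relies on two sharp large deviations theorems. We give a short, self-contained proof for the same estimator that uses neither. A crude exponential bound is enough, because the inequality that controls the likelihood ratio also shows that the walk seldom stops where this bound is inaccurate.

## 1 INTRODUCTION

Our subject is the variance of an importance sampling estimator for $P(S_n>b)$, where $S_n$ is a sum of $n$ iid heavy-tailed random variables. With light tails, exponential tilting makes the likelihood ratio a function of $S_n$ alone, and its second moment is easy to bound. With heavy tails, the rare event is typically produced by one long jump, and paths that contribute little to its probability can dominate the variance (see Asmussen, Binswanger and Højgaard 2000).

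Blanchet and Liu (2006), henceforth BL, met this difficulty by inserting an asymptotic approximation into the zero-variance change-of-measure. Their Theorem 2 states that, for smooth regularly varying tails of index $\alpha>2$, the resulting estimator has bounded relative error over $b\ge cn^{1/2+\varepsilon}$. Their proof has three inputs: the uniform approximation of $P(S_n>b)$ due to Rozovskii (1989), the boundary crossing asymptotics of Borovkov and Borovkov (2001), and a term-by-term expansion of the one-step likelihood ratio. We prove the same theorem by an argument that:

1. Uses no limit theorem for sums. Its tools are Taylor's formula, Chebyshev's inequality and the basic properties of nonnegative supermartingales.
2. Replaces the expansion by one quadratic upper bound and one integral.
3. Covers every $n\ge1$ and $b\ge cn^{1/2+\varepsilon}$ under hypotheses implied by those of BL. These are zero mean, unit variance, a right-tail moment of order above two, and a bound on the density and its derivative in terms of the tail.

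Other efficient estimators for heavy-tailed sums are known. Dupuis, Leder and Wang (2007) studied state-dependent samplers when the number of summands does not grow with $b$. For growing $n$, Blanchet and Liu (2008) analyzed mixture samplers, and Chan, Deng and Lai (2012) used sequential resampling. Murthy, Juneja and Blanchet (2014) obtained vanishing relative error with a state-independent method that needs no density. Their analysis takes the uniform asymptotic $P(S_n>b)\sim nP(X_1>b)$ as an input. These results concern different estimators, and we know of no proof for the estimator of BL other than the original one.

Our argument has three steps. The first is a Chernoff bound for the truncated walk. It recovers the approximation used by the sampler up to a constant, except in a narrow window, where it loses an unbounded factor. In the second step we add this loss to the approximation as a penalty, and show that the penalized function is nearly superharmonic wherever the sampler is active. In the third step we use this one inequality twice, to bound the likelihood ratio and to bound the expected penalty. The penalty is what allows us to do without sharp asymptotics.

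Several ingredients are borrowed. The algorithm, the telescoping of its likelihood ratio, and the use of Taylor's formula to obtain summable one-step errors are due to BL. The truncation method is that of Fuk and Nagaev (1971); see also Nagaev (1979). Lyapunov inequalities for samplers of this type were developed by Blanchet and Glynn (2008). Our lower bound on $P(S_n>b)$ is the standard single-jump argument.

Section 2 fixes the efficiency criterion and Section 3 recalls the change-of-measure. Section 4 contains the assumptions and the tail bounds. Section 5 states the algorithm and proves the theorem.

## 2 ON IMPORTANCE SAMPLING AND STRONG EFFICIENCY

Under $P$, let $X,X_1,X_2,\dots$ be iid with density $f$, and put $S_0=0$ and $S_k=X_1+\dots+X_k$. Suppose that under $Q$ the vector $(X_1,\dots,X_n)$ has a density $q$ which is positive wherever $\prod_i f(x_i)>0$ and $\sum_i x_i>b$. The associated estimator is $L=\prod_i f(X_i)/q(X_1,\dots,X_n)$ on $\{S_n>b\}$, and $L=0$ otherwise. It satisfies

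$$E^QL=P(S_n>b),\qquad E^QL^2=EL. \tag{1}$$

The estimator is *strongly efficient* over a set of pairs $(n,b)$ if $E^QL^2/P(S_n>b)^2$ is bounded on that set. Because of (1), all our computations take place under $P$.

## 3 ON THE BLANCHET–LIU SAMPLER FOR $P\{S_n>b\}$

We describe the state of the walk by the number $m$ of remaining steps and the remaining distance $y$ to the level $b$. Let $u_m(y)=P(S_m>y)$. The zero-variance sampler draws the next increment from the density $f(x)u_{m-1}(y-x)/u_m(y)$.

Write $\overline F(y)=P(X>y)$, and let $\overline\Phi$ be the standard normal tail. BL replace the unknown function $u_m$ by

$$v_m(y)=\begin{cases} m\overline F(y)+\overline\Phi(y/\sqrt m), & y>\sqrt m,\\ 1, & y\le\sqrt m,\end{cases}$$

for $m\ge1$, with $v_0(y)=I(y\le0)$. Their sampling density is therefore

$$x\longmapsto \frac{f(x)\,v_{m-1}(y-x)}{w_m(y)},\qquad w_m(y)=E\,v_{m-1}(y-X). \tag{2}$$

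In their notation, $v_m(y)$ and $w_m(y)$ are $v(m,b-y)$ and $w(m,b-y)$.

## 4 TAIL BOUNDS FOR SUMS OF HEAVY-TAILED INCREMENTS

From now on we assume:

**A1)** $EX=0$, $EX^2=1$, and $E(X^+)^p<\infty$ for some $p\in(2,3]$.

**A2)** The density $f$ is continuously differentiable and, for some $\gamma\ge1$,
$$tf(t)+t^2|f'(t)|\le\gamma\overline F(t)\qquad\text{for all }t>0.$$

The hypotheses of BL imply these. BL assume that $EX=0$, $EX^2=1$, and that $f$ is continuously differentiable with $-f'(t)\sim\ell(t)t^{-\alpha-2}$, where $\ell$ is slowly varying and $\alpha>2$. (The minus sign is omitted there. Their theorem also mentions an assumption iii), which is never stated and which we do not need.) Karamata's theorem says that $\int_t^\infty\ell(s)s^{-\beta-1}ds\sim\ell(t)t^{-\beta}/\beta$ for $\beta>0$ (Feller 1971, Section VIII.9). Applying it twice gives
$$f(t)\sim\frac{\ell(t)t^{-\alpha-1}}{\alpha+1},\qquad \overline F(t)\sim\frac{\ell(t)t^{-\alpha}}{\alpha(\alpha+1)}.$$
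So A1 holds for $2<p<\min(\alpha,3)$. A2 holds because $(tf+t^2|f'|)/\overline F$ is continuous on $[0,\infty)$ and has a finite limit at infinity.

Fix $c,\varepsilon>0$ and put $\eta=\varepsilon/3$. The letter $C$ denotes positive constants that depend only on $c$, $\varepsilon$ and the law of $X$, and that may change from line to line.

By A2, the function $t^\gamma\overline F(t)$ is nondecreasing on $(0,\infty)$. It is positive because $\overline F(0)>0$. Hence

$$\overline F(\theta t)\le\theta^{-\gamma}\overline F(t)\quad(t>0,\ 0<\theta\le1),\qquad t^{-\gamma}\le C\overline F(t)\quad(t\ge1). \tag{3}$$

It follows that

$$e^{-y^2/(8m)}\le C\overline F(y)/y\le C\overline F(y)\qquad\text{if } m\ge1,\ y\ge\min(1,c)\,m^{1/2+\eta}. \tag{4}$$

Indeed, in this range $y$ is bounded away from zero, and $y^2/m$ is at least a constant times a positive power of $y$.

The next bound is of Fuk–Nagaev type.

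**Proposition 1** *Under A1 and A2, for all $m\ge1$ and $y>0$,*
$$P\Big(\max_{j\le m}S_j>y\Big)\le C\big[m\overline F(y)+e^{-y^2/(2m)}\big].$$

**Proof.** We may assume $y>1$, since otherwise $m\overline F(y)\ge\overline F(1)$. Set
$$\lambda=\min\Big(\frac ym,\frac{2\gamma\log y}{y}\Big),\qquad h=\frac{p-2}{4\gamma}\,y .$$
For every real $t$ we have $e^t\le1+t+t^2/2+(t^+)^pe^t$. This follows from Taylor's formula for $t\le1$ and is obvious for $t>1$. Since $1+t+t^2/2>0$, we obtain
$$E[e^{\lambda X};X\le h]\le1+\psi,\qquad\text{where }\ \psi=\lambda^2/2+\lambda^pe^{\lambda h}E(X^+)^p.$$
From $m\lambda\le y$ and $e^{\lambda h}\le y^{(p-2)/2}$ we get
$$m\psi\le\lambda y/2+C(\log y)^{p-1}y^{-(p-2)/2}\le\lambda y/2+C.$$
The process $e^{\lambda S_j-j\psi}I(X_1,\dots,X_j\le h)$ is a nonnegative supermartingale started at 1. By the maximal inequality,
$$P\Big(\max_{j\le m}S_j>y\Big)\le m\overline F(h)+e^{m\psi-\lambda y}\le m\overline F(h)+Ce^{-\lambda y/2}.$$
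Finally $e^{-\lambda y/2}=\max(e^{-y^2/(2m)},y^{-\gamma})$, and (3) gives the claim. ■

Proposition 1 falls short of $u_m\le Cv_m$, because $e^{-t^2/2}$ exceeds $\overline\Phi(t)$ by a factor of order $t$. We record this loss in the *penalty*
$$r_m(y)=m^\eta\,I(0<y\le m^{1/2+\eta}).$$
Then, for all $m\ge0$ and all real $y$,

$$u_m(y)\le C\,v_m(y)\,[1+r_m(y)]. \tag{5}$$

This is trivial if $m=0$ or $y\le\sqrt m$. If $y>m^{1/2+\eta}$, it follows from Proposition 1 and (4). In the remaining case $t=y/\sqrt m$ lies in $(1,m^\eta]$. Integrating the normal density over $[t,t+1/t]$ gives $e^{-t^2/2}\le Ct\,\overline\Phi(t)\le Cm^\eta\,\overline\Phi(t)$, and Proposition 1 again yields (5).

## 5 THE ALGORITHM AND ITS EFFICIENCY ANALYSIS

Let $b\ge cn^{1/2+\varepsilon}$ and $Y_k=b-S_k$. Define
$$\tau=\min\{0\le k\le n:\ Y_k<(c/2)(n-k)^{1/2+\varepsilon}\},\qquad\sigma=\min(\tau,n),$$
with $\min\emptyset=\infty$. Observe that $\sigma\ge1$, and that $S_n>b$ implies $\tau\le n$.

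**Algorithm 1** (Blanchet and Liu 2006)

**STEP 1.** For $k=0,1,\dots$, as long as $k<\sigma$, draw $X_{k+1}$ from the density (2) with $m=n-k$ and $y=Y_k$.

**STEP 2.** Draw the remaining $n-\sigma$ increments independently from $f$. If $S_n\le b$, RETURN $L=0$. Otherwise RETURN

$$L=\prod_{k=0}^{\tau-1}\frac{w_{n-k}(Y_k)}{v_{n-k-1}(Y_{k+1})}=\frac{v_n(b)}{v_{n-\tau}(Y_\tau)}\prod_{k=0}^{\tau-1}\frac{w_{n-k}(Y_k)}{v_{n-k}(Y_k)}. \tag{6}$$

This is the estimator in display (5) of BL, to which their Theorem 2 refers. (Their pseudocode prints the exponent in the stopping rule as $\varepsilon$. The stopping time in their estimator and in their proof has exponent $1/2+\varepsilon$, as here.) All factors in (6) are positive and finite on $\{S_n>b\}$, so (1) applies.

The analysis rests on one inequality for the penalized function $V_m=v_m+r_m$. We prove it after the theorem.

**Lemma 1** *Under A1 and A2 there is $\rho\in(0,\infty)$ such that, for all $m\ge1$ and $y\ge(c/2)m^{1/2+\varepsilon}$,*
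$$E\,V_{m-1}(y-X)\le(1+\rho m^{-1-\eta})\,v_m(y).$$

**Theorem 1** *Assume A1 and A2, which hold in particular under the hypotheses of BL, and fix $c,\varepsilon>0$. Then the estimator of Algorithm 1 is strongly efficient:*
$$E^QL^2\le C\,P(S_n>b)^2\qquad\text{for all } n\ge1\text{ and }b\ge cn^{1/2+\varepsilon}.$$

**Proof.** Put $K_m=\prod_{j=1}^m(1+\rho j^{-1-\eta})$, so that $1\le K_m\le C$. Since $v_{m-1}\le V_{m-1}$, Lemma 1 bounds the last product in (6) by $K_n$. Using (1), the Markov property at $\tau$, and then (5), we find

$$\begin{aligned}E^QL^2&\le Cv_n(b)\,E\Big[\frac{u_{n-\tau}(Y_\tau)}{v_{n-\tau}(Y_\tau)};\ \tau\le n\Big]\\ &\le Cv_n(b)\,\big[P(\tau\le n)+E\,r_{n-\sigma}(Y_\sigma)\big].\end{aligned} \tag{7}$$

Each of the three quantities in the last line is at most $Cn\overline F(b)$. First, by (4),
$$v_n(b)\le n\overline F(b)+2e^{-b^2/(2n)}\le Cn\overline F(b).$$
Second, $\tau\le n$ implies $S_\tau>b/2$. So Proposition 1, (3) and (4) give
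$$P(\tau\le n)\le C\big[n\overline F(b/2)+e^{-b^2/(8n)}\big]\le Cn\overline F(b).$$
Third, let $Z_k=K_{n-k}V_{n-k}(Y_k)$. On $\{k<\sigma\}$, Lemma 1 gives
$$E[Z_{k+1}\mid X_1,\dots,X_k]\le K_{n-k}\,v_{n-k}(Y_k)\le Z_k.$$
Since $1\le\sigma\le n$, optional stopping yields
$$E\,r_{n-\sigma}(Y_\sigma)\le EZ_\sigma\le EZ_1\le K_nv_n(b)\le Cn\overline F(b).$$
Thus (7) gives $E^QL^2\le C(n\overline F(b))^2$.

For the matching lower bound, put $d=b+2\sqrt n\le(1+2/c)b$. The $n$ events
$$\{X_i>d,\quad X_j\le d\text{ for all other }j\le n,\quad S_n-X_i\ge-2\sqrt n\},\qquad 1\le i\le n,$$
are disjoint and contained in $\{S_n>b\}$. By independence and Chebyshev's inequality, each has probability at least $\overline F(d)(1-n/d^2-1/4)\ge\overline F(d)/2$. By (3), $n\overline F(b)\le CP(S_n>b)$, and the theorem follows. ■

It remains to establish the one-step inequality.

**Proof of Lemma 1.** Choose $m_0\ge2$ with $(c/4)m_0^{\varepsilon-\eta}>1$, and suppose first that $m\ge m_0$. Then $y/2>m^{1/2+\eta}\ge\sqrt m$, and in particular $v_m(y)\ge m\overline F(y)$. By A2 and (3),

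$$f(t)\le C\overline F(y)/y,\qquad|f'(t)|\le C\overline F(y)/y^2\qquad\text{for all }t\ge y/2. \tag{8}$$

We split $E\,V_{m-1}(y-X)$ according to the size of $X$.

*Jumps with $X\ge y$.* Here $V_{m-1}(y-X)=1$, so the contribution is $\overline F(y)$.

*Jumps with $y/2<X<y$.* Chebyshev's inequality gives $v_j(z)\le2j/z^2$ for $z>\sqrt j$. Therefore $\int_0^\infty V_j(z)\,dz\le3\sqrt j+j^{1/2+2\eta}$. By the first bound in (8), the contribution is at most $Cm^{1/2+2\eta}\,\overline F(y)/y$. This is the only case in which the penalty appears.

*Jumps with $X\le y/2$.* Here $y-X\ge y/2>m^{1/2+\eta}$, so
$$V_{m-1}(y-X)\le(m-1)\overline F(y-X)+e^{-y^2/(8m)}.$$
For every real $x$,
$$\overline F(y-x)\,I(x\le y/2)\le\overline F(y)+xf(y)+Cx^2\,\overline F(y)/y^2.$$
For $x\le y/2$ this is Taylor's formula with the second bound in (8). For $x>y/2$ it holds because the right side is positive. Take expectations, using $EX=0$ and $EX^2=1$, and apply (4). The contribution is at most
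$$(m-1)\overline F(y)(1+C/y^2)+C\overline F(y)/y.$$

Adding the three contributions and using $y\ge(c/2)m^{1/2+3\eta}$, we obtain
$$E\,V_{m-1}(y-X)\le m\overline F(y)\Big[1+\frac C{y^2}+\frac{Cm^{-1/2+2\eta}}{y}\Big]\le(1+Cm^{-1-\eta})\,v_m(y).$$

For the finitely many $m<m_0$, any constant factor suffices. The function $V_{m-1}$ is bounded, and by (4) it is $O(\overline F(z))$ as $z\to\infty$. Hence $V_{m-1}\le C\overline F$ on the whole line. Using (3) and $\overline F\le v_m$,
$$E\,V_{m-1}(y-X)\le CP(S_2>y)\le C\overline F(y/2)\le Cv_m(y).$$
A sufficiently large $\rho$ covers both ranges of $m$. ■
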